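\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\La}{\Lambda}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{\Large The Logarithmic Sobolev Inequality for Unbounded Spin Systems with Exponentially Integrable Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $q$ Log-Sobolev inequality, $1<q\le2$, for Gibbs measures with pair interactions whose single-site measures satisfy it uniformly in the boundary conditions. We prove that it passes to the Gibbs measure on every locally finite graph, provided that the total coupling at each site is small and that either the modulus of the interaction or the $q$-th power of its gradient has an exponential moment, uniformly over the bonds. Papageorgiou obtained this conclusion on $\Z$, with moment conditions on both the interaction and its gradient and with the inequality assumed for five-site marginals. On $\Z$ we also remove the smallness of the coupling when the exponential moments of all orders are bounded. The main step is an approximate tensorization of entropy for unbounded measurable interactions. An example shows that subexponential moments are not enough.
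\end{abstract}

\section{Introduction}

This paper concerns the passage of the $q$ Logarithmic Sobolev inequality (LS$_q$) from the single-site measures of an unbounded spin system to its infinite volume Gibbs measure $\nu$, when the interaction $V$ has no bound on its second derivatives.

For $\|\nabla_i\nabla_jV\|_\infty<\infty$ and $q=2$ the theory is classical. Weak coupling is treated in [Z], [Y], [B-H], [O-R] and [M], and arbitrary coupling on $\Z$ in [Z].

The case $\|\nabla_i\nabla_jV\|_\infty=\infty$ was taken up by Papageorgiou [Pa]. His main theorem gives LS$_q$ for $\nu$ on $\Z$ under four hypotheses: (H0) a uniform single-site LS$_q$; (H1) LS$_q$ for the marginals of $\nu$ on five consecutive sites; (H2) exponential moments under $\nu$ of both $V$ and $|\nabla V|^q$; (H3) small coupling. The last section of [Pa] announces without proof that (H1) can be dropped, and raises the problems of extending the theorem to $\Z^d$ and to the modified inequalities of [G-G-M].

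On $\Z^d$ and for $q=2$, the inequality was later obtained in [I-P] and [K-P], also for spins in nilpotent groups. These papers require smooth potentials of a radial form and a pointwise domination of $|\nabla V|^2$ by the phase. For $q$ Spectral Gap inequalities under gradient domination see [B-Q-Z-Z], and for mean field Coulomb gases see [R] and [G-L-N-W].

Another approach is to bound the entropy by a sum of single-site entropies. Such an approximate tensorization is known for bounded interactions at high temperature or under spatial mixing ([C-M-T], [C-P]), under bounds on the Hessian ([M]), and under curvature conditions ([C-S]). All these conditions are uniform in the configuration.

We prove approximate tensorization at small coupling under an averaged condition, namely one exponential moment of $V$ (Theorem \ref{AT}). This improves the theorem of [Pa] in two directions.
\begin{itemize}
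\item At small coupling, (H1) is removed, only one of the two moment conditions is needed, and $\Z$ is replaced by any locally finite graph (Theorem \ref{main}). The admissible total coupling does not depend on the degrees. If the moment condition is placed on $|V|$, then $V$ need not even be continuous.
\item On $\Z$, both (H1) and (H3) are removed, provided that the exponential moments of all orders are bounded (Theorem \ref{chain}).
\end{itemize}

We work in the following setting.

\textit{The graph.} $I$ is a countable, locally finite graph, for instance $\Z^d$. We write $i\sim j$ for neighbours, and $\partial\La$ for the sites outside $\La$ with a neighbour in $\La$. The configuration space is $\R^I$. A Borel function on it is local if it depends on finitely many spins.

\textit{The local specification.} We are given real Borel functions $\phi_i(s)$ and $V_{ij}(s,t)=V_{ji}(t,s)$, and real couplings $J_{ij}=J_{ji}$, for $i\sim j$. For finite $\La$,
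$$\E^{\La,\omega}(dx_\La)\propto\exp\Big(-\sum_{i\in\La}\phi_i(x_i)-\sum_{\{i,j\}\cap\La\ne\emptyset}J_{ij}V_{ij}(x_i,x_j)\Big)dx_\La,$$
where $x=\omega$ off $\La$ and each bond is counted once. We abbreviate this probability measure to $\E^\La$, or to $\E^i$ if $\La=\{i\}$. The total coupling is
$$J=\sup_i\sum_{j\sim i}|J_{ij}|,$$
and we always assume $0<J<\infty$.

\textit{The Gibbs measure.} A probability measure $\nu$ is a Gibbs measure if, for all finite $\La$, $\E^{\La,\omega}$ is defined for $\nu$-almost every $\omega$ and $\nu\E^\La=\nu$. Uniqueness is not assumed.

\textit{The $q$ Log-Sobolev inequality.} Let $\Ent_mF=m(F\log F)-mF\log mF$, and write $\Ent_\La$ or $\Ent_i$ when $m=\E^\La$ or $m=\E^i$. Fix $q\in(1,2]$ and put $|\nabla_\La f|^q=\sum_{i\in\La}|\nabla_if|^q$, $\nabla=\nabla_I$. A probability measure $m$ satisfies LS$_q$ with constant $c$ if
$$\Ent_m|f|^q\le c\,m|\nabla f|^q$$
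for all bounded, local, locally Lipschitz $f$. By truncation, boundedness can be replaced by $m|f|^q<\infty$.

\begin{rem}\label{facts}
We use four standard facts.

(a) The entropy inequality: $m(Fu)\le\Ent_mF+mF\,\log me^u$ for $F\ge0$.

(b) Tensorization: if $m=\otimes_i m_i$, then $\Ent_mF\le\sum_im\Ent_{m_i}F$.

(c) LS$_q$ with constant $c$ implies $m|f-mf|^q\le\hat c\,m|\nabla f|^q$ with $\hat c=4c/\log2$, see [B-Z].

(d) Finner's inequality [F]: let $m$ be a product probability measure, and let finitely many functions $F_e\ge0$ depend only on the coordinates in the sets $e$. If $w_e\ge0$ and $\sum_{e\ni i}w_e\le1$ for all $i$, then $m(\prod F_e^{w_e})\le\prod(mF_e)^{w_e}$.
\end{rem}

\section{The Main Result}

Let $\nu$ be a Gibbs measure, and let $\epsilon,K>0$.

\medskip\noindent\textbf{Hypotheses}

\medskip\noindent\textbf{(H0)}: The measures $\E^{i,\omega}$ satisfy LS$_q$ with a constant $c$ independent of $i$ and $\omega$.

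\medskip\noindent\textbf{(H2a)}: $\nu e^{\epsilon|V_{ij}(x_i,x_j)|}\le e^K$ for all $i\sim j$.

\medskip\noindent\textbf{(H2b)}: The $V_{ij}$ are locally Lipschitz, and $\nu e^{\epsilon|\nabla_iV_{ij}(x_i,x_j)|^q}\le e^K$ for all $i\sim j$.

\medskip
Hypothesis (H2b) is the second half of (H2) in [Pa], and for $V\ge0$ hypothesis (H2a) is its first half. Put
\begin{equation}\label{sigma}
\sigma=\frac{2(1+K)}{\epsilon}\ \text{ under (H2a)},\qquad
\sigma=2(1+K)\Big(\frac{2c}{(q-1)\epsilon}\Big)^{1/q}\ \text{ under (H2b)}.
\end{equation}
We use the absolute constants $\gamma=32e^{16}$ and $C_*=128\gamma$, which are not optimised.

\begin{theorem}\label{main}
Let $I$ be any locally finite graph. Assume (H0) and one of (H2a), (H2b). If $C_*\sigma J\le1$, then $\nu$ satisfies
$$\nu|f|^q\log\frac{|f|^q}{\nu|f|^q}\le c\,(1+C_*\sigma J)\,\nu|\nabla f|^q .$$
\end{theorem}

\begin{theorem}\label{chain}
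Let $I=\Z$ and let $J<\infty$ be arbitrary. Assume (H0). Assume also that (H2a) holds for every $\epsilon$, or that (H2b) holds for every $\epsilon$, with $K=K(\epsilon)<\infty$. Then $\nu$ satisfies LS$_q$.
\end{theorem}

Both results rest on a statement without gradients. Define
$$\kappa(\lambda)=\sup_{i\sim j}\log\nu\iint e^{\lambda|V_{ij}(s,x_j)-V_{ij}(t,x_j)|}\,\E^i(ds)\,\E^i(dt),\qquad\lambda\ge0 .$$
This function is convex and nondecreasing, and $\kappa(0)=0$.

\begin{theorem}\label{AT}
If $\kappa(1/\sigma)\le1$ and $C_*\sigma J\le1$ for some $\sigma>0$, then for all bounded local $F\ge0$
$$\Ent_\nu F\le(1+C_*\sigma J)\sum_{i\in I}\nu\Ent_iF .$$
\end{theorem}

We deduce Theorems \ref{main} and \ref{AT} from two propositions. The first one transfers the hypotheses from $\nu$ to a product measure.

\begin{proposition}\label{transfer}
(a) Under (H2a), or under (H0) and (H2b), $\kappa(1/\sigma)\le1$ for $\sigma$ as in \eqref{sigma}. If the hypothesis holds for every $\epsilon$, then $\kappa$ is finite everywhere.

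(b) Suppose that $\kappa_0:=\kappa(4J)<\infty$. Then the probability measures $\mu_i\propto e^{-\phi_i}dx_i$ exist. With $\mu=\otimes_i\mu_i$, the $V_{ij}$ are $\mu$-integrable and
\begin{equation}\label{t1}
\log\mu\, e^{\lambda|V_{ij}-\mu V_{ij}|/8}\le\kappa_0/2+\kappa(\lambda)/4 .
\end{equation}
If $\Phi\ge0$ depends on one spin, or on two spins that are not neighbours, then
\begin{equation}\label{t2}
\nu\Phi\le e^{\kappa_0/4}(\mu\Phi^2)^{1/2}.
\end{equation}
\end{proposition}

We call a specification \emph{$\delta$-normalised} if it has the form
$$\E^{\La}\propto\exp\Big(-\delta\sum_{\{i,j\}\cap\La\neq\emptyset}Q_{ij}v_{ij}(x_i,x_j)\Big)\prod_{i\in\La}\mu_i(dx_i),$$
where the $\mu_i$ are probability measures, $Q_{ij}=Q_{ji}\ge0$ vanishes unless $i\sim j$, $\sum_jQ_{ij}\le1$, and $\mu e^{|v_{ij}|}\le e$. A \emph{test function} at $i$ is a finite function $L\ge0$ with $\mu_ie^L\le e$. A Gibbs measure $\nu$ is \emph{tempered} if $\nu e^{L(x_i)/4}$ is bounded over all $i$ and all test functions $L$ at $i$.

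\begin{proposition}\label{core}
If $0<\delta\le1/(16\gamma)$, a $\delta$-normalised specification has exactly one tempered Gibbs measure $\nu$, and for all bounded local $F\ge0$
$$\Ent_\nu F\le(1+16\gamma\delta)\sum_i\nu\Ent_iF .$$
\end{proposition}

\begin{proof}[Proof of Theorems \ref{AT} and \ref{main}]
Under the assumptions of Theorem \ref{AT} we have $\kappa_0\le1$. By \eqref{t1} with $\lambda=1/\sigma$, the specification is $\delta$-normalised with
$$\delta=8\sigma J,\qquad Q_{ij}=|J_{ij}|/J,\qquad v_{ij}=\operatorname{sign}(J_{ij})\,\frac{V_{ij}-\mu V_{ij}}{8\sigma}.$$
By \eqref{t2}, $\nu$ is tempered. Proposition \ref{core} therefore gives Theorem \ref{AT}. For Theorem \ref{main}, use Proposition \ref{transfer}(a), take $F=|f|^q$, and apply (H0) to each term of the sum.
\end{proof}

Proposition \ref{transfer} is proved in Section 3, Proposition \ref{core} in Sections 4 and 5, and Theorem \ref{chain} in Section 6.

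\section{Proof of Proposition \ref{transfer}}

(a) Under (H2a), the Cauchy--Schwarz inequality and $\nu\E^i=\nu$ give $\kappa(\epsilon/2)\le K$.

For (H2b) we use the form of Herbst's argument found, for $q=2$, in [A-M-S] and [B-G]. Let $m=\E^{i,\omega}$, let $g$ be bounded and locally Lipschitz, and put $Y=2c|g'|^q/(q-1)$ and $\beta=\log me^Y$. For $0<\tau\le1$, (H0) and the entropy inequality give
$$\Ent_me^{\tau g}\le\tfrac12(q-1)\tau^q\,m(Ye^{\tau g})\le\tfrac12(q-1)\tau^q\big(\Ent_me^{\tau g}+\beta\,me^{\tau g}\big).$$
Hence $\frac{d}{d\tau}(\tau^{-1}\log me^{\tau g})\le(q-1)\tau^{q-2}\beta$, and so $me^{g-mg}\le me^Y$. The same holds for $-g$. Therefore
$$\iint e^{|g(s)-g(t)|/2}\,m(ds)\,m(dt)\le\sqrt2\,me^Y,$$
and truncation extends this to unbounded $g$. Take $g=\lambda_0V_{ij}(\cdot,x_j)$ with $\lambda_0^q=(q-1)\epsilon/(2c)$, and integrate with respect to $\nu$. This gives $\kappa(\lambda_0/2)\le1+K$. In both cases (a) follows from the convexity of $\kappa$.

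(b) Let $m_i$ be the law of $(x,s,t)$, where $x$ has law $\nu$ and, given $x$, the variables $s,t$ are independent with law $\E^{i,x}$. Put $S(s)=\sum_jJ_{ij}V_{ij}(s,x_j)$. H\"older's inequality gives $m_ie^{4|S(s)-S(t)|}\le e^{\kappa_0}$. In particular $\E^ie^S<\infty$ almost surely, so $e^{-\phi_i}$ is integrable. The density $g_i=d\mu_i/d\E^i$ satisfies
$$\frac1{g_i(s)}=\int e^{S(t)-S(s)}\E^i(dt),\qquad g_i(s)\le\int e^{S(s)-S(t)}\E^i(dt).$$
By Jensen's inequality, $\nu g_i^{\pm4}\le e^{\kappa_0}$.

Let $G$ be the product of the $g_i$ over the one or two sites on which $\Phi$ depends. These sites are not neighbours, so $\nu(G\Phi^2)=\mu\Phi^2$. Thus $(\nu\Phi)^2\le\nu(1/G)\,\mu\Phi^2$, which gives \eqref{t2}.

Next put $D=|V_{ij}(s,x_j)-V_{ij}(t,x_j)|$ and $\Psi(x_j)=\iint e^{\lambda D/4}\mu_i(ds)\mu_i(dt)$. Then
$$\nu\Psi^2\le m_i\big(g_i(s)g_i(t)e^{\lambda D/2}\big)\le e^{\kappa_0/2+\kappa(\lambda)/2},\qquad
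\mu_j\Psi=\nu(g_j\Psi)\le e^{\kappa_0/2+\kappa(\lambda)/4}.$$
The same holds with $i$ and $j$ exchanged. We change one variable at a time and use Cauchy--Schwarz to obtain
$$\iint e^{\lambda|V_{ij}(x_i,x_j)-V_{ij}(y_i,y_j)|/8}\,\mu(dx)\,\mu(dy)\le e^{\kappa_0/2+\kappa(\lambda)/4}.$$
The case $\lambda=4J$ shows that $V_{ij}$ is integrable, and Jensen's inequality in $y$ gives \eqref{t1}.\qed

\section{Proof of Proposition \ref{core}}

We show that a sweep $P$ of single-site expectations is hypercontractive. For this we iterate maps of the form $u\mapsto p\log Pe^u$ with $p$ large, as in Boyd's power method [Bo], and prove that the iterates become constant. The contraction estimate follows the pattern of Dobrushin's uniqueness argument ([D], and [D-P] for unbounded spins). Entropy factorization is also derived from a Lipschitz contraction in [C-S]. Here no estimate is uniform in the configuration, and we need two kinds of weights. Linear weights control the tilts of the single-site measures by $e^u$, and exponential weights then give the contraction.

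\textit{Tilts.} Let $\pi\propto e^\psi m$ be probability measures with $|\psi-\mathrm{const}|\le Y$. By Jensen's inequality, $m(d\pi/dm)^2\le me^{2Y}\,e^{2mY}\le me^{4Y}$. Cauchy--Schwarz and Jensen then give, for $Z\ge0$ and $0<\theta\le\frac12$,
\begin{equation}\label{tilt}
\pi Z\le\theta^{-1}\log\pi e^{\theta Z}\le\log me^{4Y}+\log me^Z .
\end{equation}

\textit{Weights.} Vectors $a=(a_m)_{m\in I}$ are nonnegative and finitely supported. We write $|a|=\sum a_m$ and $\|a\|=\max a_m$, and $e_k$ for the unit vector at $k$. Let $\W(a)$ be the set of functions $W(z)=\sum_ma_mL_m(z_m)$, with $L_m$ a test function at $m$. We denote by $a^k$ and $W^k$ the vector and the function with the $k$-th term removed. Test functions form a convex set containing $0$. Hence $\W(a)$ increases with $a$, and $\W(a)+\W(a')\subset\W(a+a')$. Put
$$\ell_{kj}(z_j)=\log\int e^{|v_{kj}(s,z_j)|}\mu_k(ds),\qquad h_k=\delta\sum_jQ_{kj}\ell_{kj}.$$
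After deleting a null set from each spin space, $\ell_{kj}$ is a test function at $j$, and $h_k\in\W(\delta Q_{k\cdot})$.

A \emph{$j$-pair} is a pair of configurations $z,z'$ that agree off $j$. For such a pair we write $\widehat W=W(z)+W(z')$. Let $u$ be bounded and local.

\textit{Linear bounds.} A vector $M$ and a symmetric nonnegative matrix $T$ form a linear bound for $u$ if there are $W_j\in\W(T_{j\cdot})$ such that
$$|u(z)-u(z')|\le M_j+\widehat W_j\quad\text{for all $j$ and all $j$-pairs.}$$
The bound is carried by $\La$ if $M_j$ and $T_{j\cdot}$ vanish for $j\notin\La$. We put $\|T\|=\max_j|T_{j\cdot}|$.

\textit{Exponential bounds.} Given a vector $b$, call $a$ \emph{$(j,b)$-admissible} if $a_m\le b_m$ for $m\ne j$ and $a_j\le\frac1{16}+2b_j$. Let $N_j(u;b)$ be the infimum of $\sum_\alpha c_\alpha e^{64|a_\alpha|}$ over all finite families with $c_\alpha\ge0$, $(j,b)$-admissible vectors $a_\alpha$, and $W_\alpha\in\W(a_\alpha)$, such that
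$$|u(z)-u(z')|\le\sum_\alpha c_\alpha e^{\widehat W_\alpha}\quad\text{for all $j$-pairs.}$$
We call $c_\alpha e^{64|a_\alpha|}$ the cost of a term. The sum $N(u;b)=\sum_jN_j(u;b)$ is finite, because $u$ is bounded and local.

Set $\eta=2^{-10}$. The next lemma is the subject of Section 5.

\begin{lemma}\label{sweep}
Let $\La$ be finite, let $P$ be the product of the $\E^k$, $k\in\La$, in any order, and let $\tilde u=\log Pe^u$. Suppose that $u$ has a linear bound $(M,T)$ carried by $\La$ with $\|T\|\le\eta$.

(a) Then $\tilde u$ has a linear bound $(\tilde M,\tilde T)$ carried by $\La\cup\partial\La$, with $\|\tilde T\|\le3\delta$ and $\|\tilde M\|\le192\delta(1+\|M\|)$.

(b) Suppose also that $\|M\|\le1$, and that $b$ is supported in $\La$ with $\|b\|\le\frac1{64}$. Then there is $\tilde b$ supported in $\La\cup\partial\La$, with $\|\tilde b\|\le\frac1{64}$, such that
$$N(\tilde u;\tilde b)\le2\gamma\delta\,N(u;b).$$
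\end{lemma}

We also need to integrate the weights.

\begin{lemma}\label{moments}
If $\nu$ is a tempered Gibbs measure and $W\in\W(a)$ with $\|a\|\le\frac14$, then $\nu e^W\le e^{4|a|}$.
\end{lemma}

\begin{proof}
Apply \eqref{tilt} with $Y=\delta\sum_jQ_{kj}|v_{kj}|$. By H\"older, $\log\mu_ke^{4Y}\le4h_k$. So $\log\E^ke^{a_kL_k}\le a_k(1+4h_k)$ whenever $a_k\le\frac12$. Thus $\nu e^W\le e^{a_k}\nu e^{W'}$ for some $W'\in\W(a^k+4\delta a_kQ_{k\cdot})$.

Perform this step once for each $k$ in the support of $a$, and let $\varphi_k$ be the entry removed at $k$. By induction all entries stay below $\|a\|+8\delta\|a\|\le2\|a\|\le\frac12$. Step $k$ lowers the total mass by at least $(1-4\delta)\varphi_k$, so $\sum\varphi_k\le2|a|$. The final vector satisfies $a^{(1)}\le4\delta\sum_k\varphi_kQ_{k\cdot}$. Hence $|a^{(1)}|\le|a|/2$ and $\|a^{(1)}\|\le\|a\|$.

Repeating the procedure, we get $\nu e^W\le e^{4|a|}\nu e^{W_n}$ with $W_n\in\W(a^{(n)})$ and $|a^{(n)}|\to0$. For large $n$, H\"older's inequality and temperedness give $\nu e^{W_n}\le C^{4|a^{(n)}|}$, which tends to $1$.
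\end{proof}

Let $\nu',\nu''$ satisfy the conclusion of Lemma \ref{moments}, and let $\|b\|\le\frac1{64}$. Pass from $x$ to $y$ one spin at a time. Every pair on the way has $\widehat W\le2W(x)+2W(y)$, and admissible vectors have $\|a\|\le\frac18$. Therefore
\begin{equation}\label{osc}
\iint|u(x)-u(y)|\,\nu'(dx)\,\nu''(dy)\le N(u;b).
\end{equation}

For finite $\La$, let $\nu_\La\propto\exp(-\delta\sum_{\{i,j\}\subset\La}Q_{ij}v_{ij})\,\mu$. By Remark \ref{facts}(d) its density is in $L^2(\mu)$. So $\nu_\La$ is a tempered Gibbs measure for the system in which only the bonds inside $\La$ are kept, and Lemma \ref{moments} applies to it.

\begin{lemma}\label{hyper}
In this finite system let $P$ be as in Lemma \ref{sweep}, and put $p=1/(4\gamma\delta)$ and $r=1+1/p$. Then $\|Pe^u\|_{p+1}\le\|e^u\|_r$ for every bounded function $u$ of $x_\La$, where the norms refer to $\nu_\La$.
\end{lemma}

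\begin{proof}
The adjoint $P^*$ is the sweep in the opposite order. Let $P_n=P$ for even $n$ and $P_n=P^*$ for odd $n$. Define $F_n=e^{u_n}$ by $u_0=u$ and $F_{n+1}=(P_nF_n)^p$. The exponent $p+1=pr$ is conjugate to $r$, so
$$R_n:=\frac{\|P_nF_n\|_{p+1}}{\|F_n\|_r}=\frac{\nu_\La(F_{n+1}P_nF_n)}{\|F_{n+1}\|_r\|F_n\|_r}=\frac{\nu_\La(F_nP_{n+1}F_{n+1})}{\|F_{n+1}\|_r\|F_n\|_r}\le R_{n+1}.$$
Moreover $R_n\le\omega_n\omega_{n+1}$, where $\omega_n=\|F_n\|_2/\|F_n\|_1$. To obtain $R_0\le1$ it is enough to show that $\omega_n\to1$.

The function $u_0$ has a linear bound with $T=0$. In the finite system $\partial\La=\emptyset$. By Lemma \ref{sweep}(a), every $u_n$ has a linear bound carried by $\La$, with $\|T_n\|\le3p\delta\le\eta$ and $\|M_{n+1}\|\le\frac14(1+\|M_n\|)$. Hence $\|M_n\|\le1$ for all $n$ beyond some $n_0$. Starting from $b_{n_0}=0$, Lemma \ref{sweep}(b) gives $N(u_{n+1};b_{n+1})\le\frac12N(u_n;b_n)$. By \eqref{osc}, $Z_n=u_n(x)-u_n(y)$ tends to $0$ in $L^1(\nu_\La\otimes\nu_\La)$.

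For $n\ge n_0$ the linear bound gives $|Z_n|\le|\La|+2W(x)+2W(y)$, with $W=\sum_jW_j$. Since $T_n$ is symmetric, $W\in\W(\eta1_\La)$. By Lemma \ref{moments}, the integrals of $e^{4|Z_n|}$ are bounded. Jensen's inequality and uniform integrability now give $1\le\omega_n^2\le\iint e^{2Z_n}\to1$.
\end{proof}

\noindent\textit{\textbf{Proof of Proposition \ref{core}.}}
By considering $F+1/n$ we may assume that $\log F$ is bounded.

\textit{Finite volume.} Let $F$ depend on $x_\La$, with $\nu_\La F=1$. Put $\rho=F\nu_\La$ and $H=\Ent_{\nu_\La}F$. The entropy inequality for $\E^k$ gives, for bounded $u$,
$$\rho(u)\le\nu_\La\Ent_kF+\rho(\log\E^ke^u).$$
Apply this successively for all $k\in\La$, starting from $u=\frac1r\log F$. The entropy inequality for $\nu_\La$ and Lemma \ref{hyper} bound the last term (for this use of hypercontractivity compare [S]):
$$\frac Hr-\sum_k\nu_\La\Ent_kF\le\rho(\log PF^{1/r})\le\frac H{p+1}+\log\|PF^{1/r}\|_{p+1}\le\frac H{p+1}.$$
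This is the desired inequality for $\nu_\La$, with constant $\frac{p+1}{p-1}\le1+16\gamma\delta$.

\textit{Infinite volume.} Let $f$ depend on the spins in a finite set $\La_0$, with $1\le f\le2$. Put $u_0=\log f$ and $\La_{n+1}=\La_n\cup\partial\La_n$, and obtain $e^{u_{n+1}}$ from $e^{u_n}$ by a sweep of $\La_n$. We start with $M=1_{\La_0}$, $T=0$ and $b=0$. Lemma \ref{sweep} applies at every stage and gives $N(u_n;b_n)\le2^{-n}|\La_0|$.

Let each of $\nu',\nu''$ be a tempered Gibbs measure or a measure $\nu_\La$ with $\La\supset\La_n$. Both are invariant under the first $n$ sweeps, so \eqref{osc} yields
$$|\nu'f-\nu''f|=|\nu'e^{u_n}-\nu''e^{u_n}|\le2^{1-n}|\La_0|.$$
This proves uniqueness. It also shows that, as $\La\uparrow I$, the finite dimensional marginals of $\nu_\La$ converge in total variation to those of a probability measure $\nu$. The kernels $\E^{\La'}$ are well defined by Remark \ref{facts}(d) and preserve bounded local functions. Hence $\nu$ is a Gibbs measure, and it is tempered by Lemma \ref{moments}. Finally, the functions $\Ent_kF$ are bounded and local, and only finitely many are nonzero. The finite volume inequality therefore passes to the limit.\qed

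\section{Proof of Lemma \ref{sweep}}

We first integrate a single spin.

\begin{lemma}\label{one}
Let $u$ have a linear bound $(M,T)$ with $\|T\|\le\eta+3\delta$. Fix $k$, and put $u'=\log\E^ke^u$ and $\zeta=(T_{k\cdot})^k+\delta Q_{k\cdot}$, so that $|\zeta|\le2\eta$.

(a) The function $u'$ has the linear bound $(M',T')$ whose entries with an index equal to $k$ vanish and, for $j,m\ne k$,
$$M'_j=M_j+4\zeta_j(3+4M_k),\qquad T'_{jm}=T_{jm}+32\zeta_j\zeta_m+2\delta Q_{kj}1_{j=m}.$$

(b) Let $M_k\le3$ and $\|b\|\le\frac1{32}$, and put $b'=b^k+4\zeta$. Then $N_k(u';b')=0$ and, for $j\ne k$,
$$N_j(u';b')\le N_j(u;b)+\gamma\delta Q_{kj}N_k(u;b).$$
\end{lemma}

\begin{proof}
The function $u'$ does not depend on $z_k$. Fix a $j$-pair $z,z'$ with $j\neq k$, and write $u(s,z)$ for $u(z)$ with $z_k$ replaced by $s$. Let $S(s,z)=\delta\sum_mQ_{km}v_{km}(s,z_m)$. For $\tau\in[0,1]$ put $u_\tau=(1-\tau)u(\cdot,z)+\tau u(\cdot,z')$, and define $S_\tau$ in the same way. Consider the probability measures
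$$\lambda_\tau\propto e^{-S_\tau}\mu_k,\qquad\pi_\tau\propto e^{u_\tau-S_\tau}\mu_k .$$
Let $D=v_{kj}(\cdot,z_j')-v_{kj}(\cdot,z_j)$, with $D=\ell_{kj}=0$ if $j\not\sim k$. Differentiating $\log\lambda_\tau e^{u_\tau}$, we find
\begin{equation}\label{interp}
u'(z')-u'(z)=\int_0^1\Big\{\pi_\tau\big(u(\cdot,z')-u(\cdot,z)\big)-\delta Q_{kj}(\pi_\tau D-\lambda_\tau D)\Big\}d\tau .
\end{equation}

Write $W_k=W_k^k+T_{kk}L$, and note that $\mu_kL\le1$. Averaging the linear bound at $k$ over one member of the pair gives
$$|u(s,z)-\mu_ku(\cdot,z)|+|S(s,z)|\le Y(s,z),$$
where
$$Y(s,z)=M_k+2W_k^k(z)+T_{kk}(L(s)+1)+\delta\sum_mQ_{km}|v_{km}(s,z_m)|.$$
Since $4T_{kk}+4\delta\le1$, H\"older's inequality gives
$$\log\mu_ke^{4Y(\cdot,z)}\le4M_k+2+X(z),\qquad X:=8W_k^k+4h_k\in\W(8\zeta).$$
Put $B=3+4M_k+\widehat X$, and apply \eqref{tilt} with $(1-\tau)Y(\cdot,z)+\tau Y(\cdot,z')$. For $\varpi\in\{\lambda_\tau,\pi_\tau\}$, $Z\ge0$ and $0<\theta\le\frac12$, we get
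\begin{equation}\label{B}
\varpi Z\le\theta^{-1}\log\varpi e^{\theta Z}\le B-1+\log\mu_ke^Z .
\end{equation}

(a) By \eqref{B}, the two terms in the braces of \eqref{interp} have moduli at most
$$M_j+\widehat{W_j^k}+2T_{jk}B\qquad\text{and}\qquad\delta Q_{kj}(4B+2\widehat\ell_{kj}).$$
By the symmetry of $T$, their sum is at most $M_j+\widehat{W_j^k}+4\zeta_jB+2\delta Q_{kj}\widehat\ell_{kj}$. This is the claimed bound.

(b) Now $B\le15+\widehat X$. To estimate the first term of \eqref{interp}, take one term $ce^{\widehat W}$ of an exponential bound for $u$ at $j$, with $W\in\W(a)$. Here $a_k\le\frac1{32}$. By \eqref{B}, its $\pi_\tau$-integral is at most
$$ce^{30a_k}\exp\big(\widehat{W^k}+2a_k\widehat X\big).$$
The new vector $a^k+16a_k\zeta$ is $(j,b')$-admissible. The cost is multiplied by
$$\exp\big(a_k(30-64+1024|\zeta|)\big)\le1 .$$

For the second term of \eqref{interp} we have $\pi_\tau D-\lambda_\tau D=\operatorname{Cov}_{\lambda_\tau}(e^{u_\tau},D)/\lambda_\tau e^{u_\tau}$. Write the covariance with two independent copies and use $|e^x-e^y|\le\frac12|x-y|(e^x+e^y)$. This gives
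\begin{equation}\label{cov}
|\pi_\tau D-\lambda_\tau D|\le\frac12\iint|u_\tau(s)-u_\tau(t)|\,|D(s)-D(t)|\,\pi_\tau(ds)\,\lambda_\tau(dt).
\end{equation}
Take one term $ce^{\widehat W}$ of an exponential bound for $u$ at $k$, with $W=\sum a_mL_m$. Now $a_k\le\frac18$ and $a_j\le b_j$. Its contribution to the bound on $|u_\tau(s)-u_\tau(t)|$ is at most
$$c\,e^{a_kL_k(s)+a_kL_k(t)}\exp\big(\widehat{W^k}+a_j\widehat L_j\big),$$
where the hats refer again to the $j$-pair $z,z'$. From $|v|\le16e^{|v|/16}$ and \eqref{B},
$$\|D\|_{L^2(\varpi)}\le32\,e^{(B+\widehat\ell_{kj})/16},\qquad\varpi e^{2a_kL_k}\le e^{B/4}.$$
By Cauchy--Schwarz, and since $\frac14+\frac1{16}\le\frac12$, the contribution of this term to \eqref{cov} is at most
$$32e^{15/2}\,c\,\exp\big(\widehat{W^k}+a_j\widehat L_j+\tfrac1{16}\widehat\ell_{kj}+\tfrac12\widehat X\big).$$
The new vector $a^k+(a_j+\frac1{16})e_j+4\zeta$ is $(j,b')$-admissible and has mass at most $|a|+\frac18$. So the cost is multiplied by at most $32e^{15/2+8}\le\gamma$.

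None of the new weights depends on $\tau$. We sum over the terms and take infima to obtain (b).
\end{proof}

\noindent\textit{\textbf{Proof of Lemma \ref{sweep}.}}
Apply Lemma \ref{one} to the sites of $\La$ in turn, and let $\zeta^{(k)}$ be the vector used at the site $k$. Since $32|\zeta^{(k)}|\le\frac12$, the row sums satisfy, for every $j$,
\begin{equation}\label{rows}
|T'_{j\cdot}|\le|T_{j\cdot}|-\tfrac12\zeta_j^{(k)}+3\delta Q_{jk}.
\end{equation}
By induction they stay below $\eta+3\delta$, so the lemma applies at every step. Also by induction, all vectors and matrices are supported in $\La\cup\partial\La$. Summing \eqref{rows} over the sweep gives $\sum_k\zeta_j^{(k)}\le2(\eta+3\delta)\le4\eta$.

Each site $j$ has a time at which $M_j$, $T_{j\cdot}$, $b_j$ and $N_j$ all vanish. This is just after the step $j$ if $j\in\La$, and at the start otherwise. Let $\sum'$ denote the sum over the later steps. By \eqref{rows},
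$$|\tilde T_{j\cdot}|\le3\delta,\qquad{\sum}'\zeta_j^{(k)}\le6\delta .$$

(a) Let $M^*$ be the largest entry of the vectors $M$ during the sweep. Then $M^*\le\|M\|+16\eta(3+4M^*)$, so $M^*\le2\|M\|+1$. It follows that
$$\tilde M_j\le24\delta(3+4M^*)\le192\delta(1+\|M\|).$$

(b) Here $M^*\le3$. The entries of $b$ stay below $\frac1{64}+16\eta=\frac1{32}$, and at the end they are at most $24\delta\le\frac1{64}$. So Lemma \ref{one}(b) applies at every step. Let $n_k$ be the value of $N_k$ just before the step $k$. That step lowers $N$ by at least $(1-\gamma\delta)n_k$, so $\sum_kn_k\le2N(u;b)$. Finally $N_j(\tilde u;\tilde b)\le\gamma\delta\sum'Q_{kj}n_k$, and it remains to sum over $j$.\qed

\section{Proof of Theorem \ref{chain}}

We apply Theorem \ref{AT} to the spins on a sparse sublattice, and estimate the entropy of the intervals between them separately.

Put $U_{km}=J_{km}(V_{km}-\mu V_{km})$. By Proposition \ref{transfer}, \eqref{t2} holds and $\sup_{k\sim m}\mu e^{\lambda|U_{km}|}<\infty$ for every $\lambda$. For $0<\theta\le\frac1{12}$ define
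$$\ell_m(t)=\log\sum_{k=m\pm1}\int e^{|U_{km}(s,t)|/\theta}\mu_k(ds)\ \ge\log2,$$
and choose $K_\theta\ge1$ with $\log\mu_me^{\ell_m}\le K_\theta$ for all $m$. These functions increase as $\theta$ decreases. After deleting null sets, they are finite for all $\theta$. By \eqref{t2}, $\sup_m\nu\ell_m<\infty$. For a finite interval $\Lambda$ put
$$\ell_{\partial\La}=\sum_{m\in\partial\La}\ell_m,\qquad A=K_\theta|\La|+\ell_{\partial\La},\qquad\Xi=\sum|U_{km}|,\qquad Z=\mu_\La e^{-\sum U_{km}},$$
where $\mu_\La=\otimes_{k\in\La}\mu_k$ and the last two sums run over the bonds that meet $\La$.

\begin{lemma}\label{defect}
Fix the boundary condition. Let $F\ge0$ be bounded with $\E^\La F=1$, and put $\rho=F\E^\La$ and $D=\sum_{k\in\La}\E^\La\Ent_kF$. For $k\in\La$, let $H_k$ be the $\rho$-mean of the relative entropy, with respect to $\mu_k$, of the conditional law of $x_k$ under $\rho$. Put $\chi_k=H_k+K_\theta$ for $k\in\La$, and $\chi_m=\ell_m$ for $m\in\partial\La$. Then, for $k\in\La$,
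\begin{gather}
\rho\ell_k\le\chi_k,\qquad\rho|U_{km}|\le\theta(\chi_k+\chi_m)\quad(m\sim k),\label{d1}\\
\chi_k\le2(D+K_\theta)+4\theta\ell_{\partial\La},\qquad\sum_{m\in\La\cup\partial\La}\chi_m\le2(D+A),\label{d2}\\
\rho\,\Xi\le D+A,\qquad|\log Z|\le A,\qquad\Ent_\La F\le4(D+A).\label{d3}
\end{gather}
\end{lemma}

\begin{proof}
The $H_k$ are finite, since $d\rho/d\mu_\La\in L^2$. The entropy inequality for $\mu_k$ gives \eqref{d1}. By Jensen's inequality, $\log(d\E^k/d\mu_k)\le\sum_{m\sim k}(|U_{km}|+\theta\ell_m)$. Since $H_k=\E^\La\Ent_kF+\rho\log(d\E^k/d\mu_k)$, we obtain
$$\chi_k\le K_\theta+\E^\La\Ent_kF+2\theta(\chi_{k-1}+\chi_k+\chi_{k+1}).$$
As $6\theta\le\frac12$, taking the maximum and the sum over $k\in\La$ gives \eqref{d2}. The bound on $\rho\,\Xi$ follows from \eqref{d1} and \eqref{d2}. Jensen's inequality gives $-\log Z\le\mu_\La\Xi\le A$ and, using the case $F=1$, $\log Z\le\E^\La\Xi\le A$. Finally, tensorization for $\mu_\La$ gives $\Ent_\La F\le\sum_kH_k+\rho\,\Xi+\log Z\le4(D+A)$.
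\end{proof}

From now on $f$ is bounded, local and locally Lipschitz.

\begin{lemma}\label{gap}
There is $C_0$, independent of $\theta$, $\La$ and the boundary condition, such that
$$\E^\La|f-\E^\La f|^q\le e^{C_0(|\La|+\ell_{\partial\La})}\,\E^\La|\nabla_\La f|^q .$$
\end{lemma}

\begin{proof}
By monotonicity it is enough to take $\theta=\frac1{12}$. Put $F=|f-\E^\La f|^q$ and $G=\E^\La|\nabla_\La f|^q$, and normalise $\E^\La F=1$. By (H0), $D\le cG$. For $x,y\in\R^\La$, both extended by the boundary condition, let
$$\Theta=\sum_{m\in\La\cup\partial\La}\big(\ell_m(x_m)+\ell_m(y_m)\big)+\Xi(x)+\Xi(y)+\sum_{k,k+1\in\La}|U_{k,k+1}(y_k,x_{k+1})|.$$
By Lemma \ref{defect}, the mean of $\Theta$ under $\rho\otimes\E^\La$ or $\E^\La\otimes\rho$ is at most $7(D+A)$; the last sum is estimated as in \eqref{d1}. Put $t_0=56A$. We use Jensen's inequality and, on $\{\Theta>t_0\}$, the bound $|f(x)-f(y)|^q\le2F(x)+2F(y)$ with Markov's inequality:
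\begin{equation}\label{split}
1\le\iint_{\Theta\le t_0}|f(x)-f(y)|^q\,\E^\La(dx)\,\E^\La(dy)+\frac{D+A}{2A}.
\end{equation}

Let $z^k$ equal $y$ at the sites up to $k$, and $x$ at the other sites. On $\{\Theta\le t_0\}$, the density of $\E^\La\otimes\E^\La$ with respect to $\mu_\La\otimes\mu_\La$ is at most $e^{2t_0}$. On the same set, the density of $\E^\La(dz^{k-1})\,\E^{k,z^{k-1}}(dy_k)$ with respect to $\mu_\La\otimes\mu_k$ is at least $e^{-4t_0}$. Indeed, $\Xi(z^{k-1})$ and $\Xi(z^k)$ are at most $t_0$, $Z\le e^{t_0}$, and the normalising constant of $\E^k$ is at most $e^{\theta(\ell_{k-1}+\ell_{k+1})}\le e^{t_0}$.

Write $f(y)-f(x)=\sum_k(f(z^k)-f(z^{k-1}))$ and use Remark \ref{facts}(c) for $\E^k$. The integral in \eqref{split} is then at most $4\hat c|\La|e^{6t_0}G$. Since $A\ge1$, we conclude that $1\le(c+8\hat c|\La|e^{336A})G$.
\end{proof}

\begin{lemma}\label{local}
Let $\La_n$ be the interval $\La$ enlarged by $n$ sites on each side. There is a constant $C$, which depends on $\La$ only through $|\La|$, such that
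$$\nu\Ent_\La|f|^q\le C\sum_{n\ge0}2^{-n}\,\nu|\nabla_{\La_n}f|^q .$$
\end{lemma}

\begin{proof}
Fix $\theta$ with $48\theta e^{2C_0}\le\frac12$. Put $F_n=|f-\E^{\La_n}f|^q$ and $\Pi_n=\nu(\ell_{\partial\La_n}F_n)$. We have $\E^{\La_{n-1}}F_{n-1}\le4\E^{\La_{n-1}}F_n$, so $\Pi_{n-1}\le4\nu(\ell_{\partial\La_{n-1}}F_n)$. By \eqref{d1}, \eqref{d2} and (H0), applied in $\La_n$,
$$\E^{\La_n}(\ell_{\partial\La_{n-1}}F_n)\le4c\,\E^{\La_n}|\nabla_{\La_n}f|^q+(4K_\theta+8\theta\ell_{\partial\La_n})\E^{\La_n}F_n .$$
Where $\ell_{\partial\La_n}\ge K_\theta/\theta$, we bound $4K_\theta$ by $4\theta\ell_{\partial\La_n}$. Elsewhere we bound $4K_\theta\E^{\La_n}F_n$ by Lemma \ref{gap}. Thus
$$\Pi_{n-1}\le Ce^{2C_0n}\,\nu|\nabla_{\La_n}f|^q+48\theta\,\Pi_n .$$
The sequence $\Pi_n$ is bounded, because $f$ is bounded and $\sup_m\nu\ell_m<\infty$. Iteration gives $\Pi_0\le C\sum_n2^{-n}\nu|\nabla_{\La_n}f|^q$.

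Next we use an inequality of Rothaus type (compare [B-Z]). For a probability measure $m$ and $g=f-mf$,
\begin{equation}\label{roth}
\Ent_m|f|^q\le C(\Ent_m|g|^q+m|g|^q).
\end{equation}
To prove it, let $\Upsilon(x,y)=x\log(x/y)-x+y$, normalise $m|g|^q=1$, and put $s=|f|$ and $t=1+|mf|$. Then $\Ent_m|f|^q\le m\Upsilon(s^q,t^q)$ and $|s-t|\le1+|g|$. If $s\le2t$, then $\Upsilon(s^q,t^q)\le(s^q-t^q)^2/t^q\le16|s-t|^q$. If $s>2t$, then $s\le2(1+|g|)$ and $\Upsilon(s^q,t^q)\le s^q\log s^q$. In both cases $\Upsilon\le C(1+|g|^q\log_+|g|^q)$, and \eqref{roth} follows.

By \eqref{roth}, \eqref{d3} and (H0),
$$\Ent_\La|f|^q\le C\big(\E^\La|\nabla_\La f|^q+A\,\E^\La F_0\big).$$
Since $A\le(K_\theta|\La|+1)\ell_{\partial\La}$, the bound on $\Pi_0$ completes the proof.
\end{proof}

For even $R$, let $Z(x,y)$ be the constant $Z$ of the interval $\La=(i,i+R)$ with boundary spins $x_i=x$ and $x_{i+R}=y$. Define
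$$\Delta_i(x,x',y,y')=\log\frac{Z(x,y)Z(x',y')}{Z(x,y')Z(x',y)} .$$
The next proof combines a splitting of the transfer kernel with an exchange of two copies of the system, as in [Be].

\begin{lemma}\label{decim}
For every $\lambda>0$, $\ \sup_i\int e^{\lambda|\Delta_i|}\,d\mu_i^{\otimes2}\,d\mu_{i+R}^{\otimes2}\to1$ as $R\to\infty$ along even integers.
\end{lemma}

\begin{proof}
Let $\Sigma=\ell_i(x)+\ell_i(x')+\ell_{i+R}(y)+\ell_{i+R}(y')$. By Jensen's inequality, the entropy inequality and \eqref{d2} with $F=1$,
$$\log\frac{Z(x,y)}{Z(x',y)}\le\E^{\La,(x,y)}\big(|U_{i,i+1}(x,x_{i+1})|+|U_{i,i+1}(x',x_{i+1})|\big)\le\theta(4K_\theta+2\Sigma).$$
Hence $|\Delta_i|\le\theta(8K_\theta+4\Sigma)$. Taking $\theta\le1/(8\lambda)$, we see that the integral of $e^{2\lambda|\Delta_i|}$ is bounded in $i$ and $R$. It now suffices to show, for a fixed $\theta$, that $\Delta_i\to0$ uniformly in $i$ on each set $\{\Sigma\le\mathrm{const}\}$.

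Integrate out the spins $i+1,i+3,\dots$. Then $Z(x,y)$ is the integral of a product of $R/2$ two-step kernels $w(s,t)$, and $|\log w(s,t)|\le\theta(\ell(s)+\ell(t))$ by the inequalities of H\"older and Jensen. In the product $Z(x,y)Z(x',y')$, write the $n$-th pair of kernels as
$$w(s,t)w(s',t')=e^{-\theta\xi_n}+w_n',\qquad\xi_n=\ell(s)+\ell(s')+\ell(t)+\ell(t'),$$
so that $0\le w'_n\le(1-e^{-2\theta\xi_n})\,w(s,t)w(s',t')$.

Expand the product over $n$. Every term that contains a factor $e^{-\theta\xi_n}$ has an integral which is symmetric in $y,y'$, as one sees by exchanging the two copies to the right of that factor. The sum of these integrals is therefore at most $Z(x,y')Z(x',y)$. Only the term $\prod w_n'$ remains. Consequently
$$1-e^{-\Delta_i}\le\E^{\La,(x,y)}\otimes\E^{\La,(x',y')}\prod_n(1-e^{-2\theta\xi_n}).$$
Let $\bar\xi$ be the average of the $\xi_n$. By convexity, the product is at most $\exp(-\frac R2e^{-2\theta\bar\xi})$. By Lemma \ref{defect}, the mean of $\bar\xi$ is at most $C(K_\theta+\Sigma)$. So for every $t>0$
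$$1-e^{-\Delta_i}\le C(K_\theta+\Sigma)/t+\exp(-\tfrac R2e^{-2\theta t}).$$
Exchanging $y$ and $y'$ gives the same bound for $-\Delta_i$. Let $R\to\infty$ and then $t\to\infty$.
\end{proof}

\noindent\textit{\textbf{Proof of Theorem \ref{chain}.}}
Given $\lambda$, choose $R$ so that the integrals in Lemma \ref{decim} are at most $2$. For each $i\in R\Z$ choose $x',y'$ such that $\tilde V_i=-\Delta_i(\cdot,x',\cdot,y')$ satisfies $\mu e^{\lambda|\tilde V_i|}\le2$.

The marginal of $\nu$ on $R\Z$ is a nearest neighbour Gibbs measure with interactions $-\log Z(x,y)$. These differ from the $\tilde V_i$ by functions of one spin, which we move into the phases. The couplings are then all equal to $1$. By \eqref{t2}, (H2a) holds for the $\tilde V_i$ with $\epsilon=\lambda/2$ and $K=1+\kappa_0/4$. Since $K$ does not depend on $\lambda$, we can fix $\lambda$ so large that Theorem \ref{AT} applies to this marginal, with a constant at most $2$.

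Let $F=|f|^q$ and $B_n=((n-1)R,(n+1)R)$. Let $\Gamma$ be the union of finitely many gaps $(nR,(n+1)R)$, chosen so that $\bar F=\E^\Gamma F$ depends only on the spins in $R\Z$. Then
$$\Ent_\nu F=\nu\Ent_\Gamma F+\Ent_\nu\bar F\le\sum_n\nu\Ent_{B_n}F+2\sum_n\nu\Ent_{B_n}\bar F .$$
For the first term we used that $\E^\Gamma$ is a product over the gaps, and that the $n$-th gap lies in $B_n$. For the second we used Theorem \ref{AT}: the single-site measure of the marginal at $nR$ is the law of $x_{nR}$ under $\E^{B_n}$.

Each gap is either contained in $B_n$ or at distance at least $2$ from it. Hence $\E^\Gamma$ and $\E^{B_n}$ commute. As $\Upsilon$ is jointly convex,
$$\nu\Ent_{B_n}\bar F=\nu\Upsilon(\E^\Gamma F,\E^\Gamma\E^{B_n}F)\le\nu\Upsilon(F,\E^{B_n}F)=\nu\Ent_{B_n}F .$$
Finally we apply Lemma \ref{local}. A site belongs to at most $2m+3$ of the enlarged intervals $(B_n)_m$, so
$$\Ent_\nu|f|^q\le3C\sum_{m\ge0}(2m+3)2^{-m}\,\nu|\nabla f|^q .$$
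\qed

\section{Conclusion}

We end with examples and with the optimality of the moment condition. Let $q'=q/(q-1)$. We use the following consequence of [B-L, Section 3]: for convex $h$, the probability measure on $\R$ proportional to $e^{-|x|^{q'}-h(x)}dx$ satisfies LS$_q$ with a constant that depends only on $q$.

Consider $\phi(x)=|x|^t$ with $t\ge q'$, couplings $J_{ij}\ge0$, and
$$V(x,y)=|x-y|^r+\psi(x,y),\qquad r\ge1,$$
where $\psi$ is bounded, symmetric and Borel. The function $(|x|^t-|x|^{q'})_+$ is convex, and LS$_q$ is stable under bounded perturbations of the potential. So (H0) holds.

If $r\le t$, then $\mu e^{\epsilon|V|}<\infty$ for small $\epsilon$. By Proposition \ref{core}, for small $J$ and on any locally finite graph, there is a unique tempered Gibbs measure, and it satisfies LS$_q$. The range proposed in [Pa], on $\Z$, is $\max\{r,(r-1)q\}<t$.

If $r<t$ and $I=\Z$, take any constant coupling $\beta>0$. The kernel $e^{-\beta V}$ is bounded, symmetric and positive, so it has a bounded positive top eigenfunction in $L^2(\mu_0)$. The associated stationary Markov chain is a Gibbs measure whose two-site marginals have bounded densities with respect to $\mu$. Thus (H2a) holds for every $\epsilon$, and Theorem \ref{chain} gives LS$_q$ for every $\beta$.

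Exponential moments cannot be replaced by weaker ones, even if both conditions are kept.

\begin{proposition}
Let $\Psi\ge1$ be nondecreasing with $\log\Psi(t)=o(t)$. There are $\phi$ and $V\ge0$, and for every $J>0$ a Gibbs measure $\nu_J$ on $\Z$ with total coupling $J$, such that (H0) holds with $c$ independent of $J$,
$$\sup_{J>0}\,\sup_{i\sim j}\ \nu_J\big(\Psi(V(x_i,x_j))+\Psi(|\nabla_iV(x_i,x_j)|^q)\big)<\infty,$$
and no $\nu_J$ satisfies LS$_q$.
\end{proposition}

\begin{proof}
Put the coupling $J$ on the bonds $\{2n,2n+1\}$ and $0$ on the others, so that $\nu_J$ is a product over pairs. Let $\phi(x)=|x|^{q'}$ and
$$V=\sum_{n\ge1}n\,G_{R_n}^{q'/2},\qquad G_R(x,y)=(x-R)_+(2R-y)_++(y-R)_+(2R-x)_+,$$
where $R_1\ge2$ and $R_{n+1}\ge4R_n$. The function $V$ is convex in each variable, so (H0) holds uniformly in $J$.

Let $\varrho=\max(|x|,|y|)$. We have $V=0$ for $\varrho\le R_1$. For $R_n<\varrho\le R_{n+1}$, both $V$ and $|\partial_xV|^q$ are at most $Cn^4\varrho^{q'}$, where $C$ depends only on $q$. Choose $R_n$ so large that $\log\Psi(Cn^4\varrho^{q'})\le\varrho^{q'}/2$ for $\varrho\ge R_n$. Since $V\ge0$ vanishes on $[0,1]^2$, the two-site densities of $\nu_J$ are at most $Ce^{-|x|^{q'}-|y|^{q'}}$, uniformly in $J$. The moment bound follows.

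Take $f_n=\min\{1,(x_0+x_1-3R_n)_+\}$. It vanishes on $[0,1]^2$, and it equals $1$ on $[2R_n,2R_n+1]^2$, where $V=0$. Hence
$$\Ent_{\nu_J}f_n^q\ge\nu_J(f_n^q)\log\frac1{\nu_J(f_n\ne0)}\ge C^{-1}e^{-2(3R_n)^{q'}}.$$
On the strip $3R_n\le x_0+x_1\le3R_n+1$ we have $G_{R_n}\ge R_n^2/8$. So
$$\nu_J|\nabla f_n|^q\le C\exp\big(-Jn\,8^{-q'/2}R_n^{q'}\big).$$
Letting $n\to\infty$ shows that LS$_q$ fails.
\end{proof}

The order $1+O(J)$ of the factor in Theorem \ref{main} is also optimal. For two spins with $\phi(x)=x^2/2$ and $V=-xy$, we have $c=2$, while the best LS$_2$ constant of $\nu$ is $2/(1-J)$.

Since Theorem \ref{AT} involves no gradients, it also applies to the modified inequalities of [G-G-M] that are discussed in [Pa]. Assume (H2a) and $C_*\sigma J\le1$. If $H\ge0$ and $\Ent_if^2\le c\,\E^i\big(H(\nabla_if/f)f^2\big)$ uniformly in $i$ and $\omega$, then for bounded, positive, local, locally Lipschitz $f$
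$$\Ent_\nu f^2\le2c\sum_i\nu\big(H(\nabla_if/f)f^2\big).$$
This holds on every locally finite graph, and in particular on $\Z^d$.

\end{document}
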